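# Which Identification Problems Are Additive Transfer Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive transfer bandit, a learner pulls source arms to find the best target arm, and each target mean is a sum of known functions of single source means. Neopane, Ramdas and Singh showed that several pure exploration problems can be written in this form. We ask which problems can. If the answer does not depend on the origin or unit of the rewards, we prove that an additive encoding exists only when a linear one does, with no regularity assumption. Among problems that depend only on the ranking of the means, this leaves exactly polymatroid maximization. Nonlinearity does help when the encoding may depend on a margin: the ranking problems it then captures are exactly those solved by a fixed sequence of greedy sweeps. The choice of encoding also affects sample complexity. An exponential encoding gives the unmodified T-LUCB algorithm the LUCB rate for TopK above any prescribed gap, while no continuous encoding does so for all gaps.

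## I. Introduction

This paper concerns the expressive power of the additive transfer model of Neopane, Ramdas and Singh [1]. Their T-LUCB algorithm solves any identification problem whose answers can be written as target arms. They give such encodings for TopK, thresholding, property testing and combinatorial pure exploration. The component functions may be nonlinear, non-monotone and even infinite, so it is not evident where this list ends. We determine where it ends for two large classes of problems.

**Some Motivating Examples.**

- **Game trees.** The closest predecessor of [1] identifies the best move in a minimax tree [2], and [1] notes that the two sets of assumptions are incomparable. The value of a move is not additive, but the best move might still maximize some other additive function. We show that this is possible at depth one, possible only with a margin at depth two, and impossible at depth three.
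- **Set-valued answers.** Finding the Pareto set [4], or all arms within $\gamma$ of the best [5], resembles property testing. We show that neither has an exact encoding.
- **TopK.** The bound in [1] loses a polynomial factor in $K$, which its authors conjecture to be the cost of generality. TopK has many nonlinear encodings. We find all the continuous ones and determine whether they can remove the loss.

**Paper Outline.** Section II defines encodings, and Section III discusses earlier work. Section IV introduces sweep rules and recalls T-LUCB. Section V states the results, and Section VI lists what remains open. The proofs are in the appendices.

## II. Problem Setup

There are $n$ source arms with 1-sub-Gaussian observations and unknown means $\mu\in\mathbb R^n$. An additive transfer function gives each target arm $a\in[m]$ the mean
$$f_a(\mu)=\sum_{i=1}^n f_{a,i}(\mu_i).$$
Unless stated otherwise, the components $f_{a,i}:\mathbb R\to\mathbb R\cup\{-\infty\}$ are arbitrary and need not be measurable. We write $F(t)$ for the matrix $(f_{a,i}(t))_{a,i}$. A linear transfer function $f(\mu)=A\mu$ is identified with the matrix $A$, whose rows are $A_a$.

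**Identification Problems.** A *problem* consists of $M\ge2$ disjoint nonempty open sets $X_1,\dots,X_M\subset\mathbb R^n$ with dense union. The correct answer on the *region* $X_y$ is $y$.

**Definition 1 (Reductions and encodings).** A *reduction* on $\Omega\subseteq\mathbb R^n$ is an additive $f$ together with a decoder $d:[m]\to[M]$, such that for $\mu\in X_y\cap\Omega$ every optimal target arm decodes to $y$. It is an *encoding* if $m=M$ and $d$ is the identity.

A reduction is *exact* if $\Omega=\mathbb R^n$. It has *margin* $\eta$ if $\Omega$ is the set of $\mu\in[0,1]^n$ for which $\mu+[-\eta,\eta]^n$ lies in one region.

Margins cover approximate identification. For example, a reduction that always yields a $2\eta$-optimal move in a game tree has margin $\eta$.

### A. Assumptions

Our assumptions concern the problem rather than the transfer function.

**Assumption 1 (Unit-free).** Each region is invariant under $\mu\mapsto s\mu+c\mathbf 1$ for all $s>0$ and $c\in\mathbb R$.

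**Assumption 2 (Ordinal).** Each region is invariant under applying one increasing bijection of $\mathbb R$ to all coordinates.

Every ordinal problem is unit-free. A *chamber* is the set of mean vectors with a given strict ranking of the arms. In an ordinal problem, every chamber lies in one region, and every region contains a chamber.

## III. Related Work

Pure exploration with nonlinear separable rewards is studied in [1] and, earlier, by W. Huang et al. [6]. Both papers demonstrate the scope of the model through examples. We know of no earlier characterization of that scope. The linear case is a transductive linear bandit, for which nearly instance-optimal algorithms are available [7], [8].

The closest mathematical work is that of Morton et al. [10]. They study partitions of rankings into convex regions and relate those coming from polytopes to submodular functions. The passage from linear encodings to polymatroids in Theorem 2 is this known correspondence, which rests on Edmonds' greedy theorem [11]. Our contribution there is the passage from arbitrary additive encodings to linear ones.

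Social choice theory has results of a similar kind. Separability and invariance lead to utilitarian rules [12] and, without continuity, also to lexicographic rules [13]. Those theorems concern one monotone, symmetric ordering of utility vectors. Here every target has its own functions, no monotonicity or symmetry is assumed, and only the identity of the winner is invariant.

Three of our tools are borrowed. Smoothing by integration is standard for functional equations [14]. Ramsey's theorem has been used to make algorithms order-invariant [15] and to extract rapidly growing sequences [16]. Exponential weights are the usual way to turn a bottleneck objective into a sum; bottleneck objectives for bandits are studied in [18].

### A. Subsumed Settings

Best arm identification, TopK, ranking, best matroid basis, maximin action [3] and Pareto set identification are ordinal. Combinatorial pure exploration over sets of equal size is unit-free. Thresholding and property testing are not, because they refer to fixed reward levels.

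## IV. Algorithm

The margin classification uses the following noiseless procedure. A *sweep* is a score matrix $W\in\mathbb R^{m\times n}$ together with a direction, descending or ascending. A *sweep rule* is a decoder and a finite list of sweeps, such that any two targets have different rows in some sweep.

> **Algorithm 1: Sweep rule**
>
> Input: a strict ranking of the source arms. Initially all targets are alive.
>
> 1. For each sweep in turn, visit the source arms in order of their means, in the sweep's direction.
> 2. On visiting arm $i$, keep only those living targets $a$ with the largest score $W_{a,i}$.
> 3. After the last sweep, decode the unique survivor.

The rule *computes* an ordinal problem if its output is correct on every chamber.

**The T-LUCB Algorithm.** We use the algorithm of [1] with $\epsilon=0$. It keeps nested confidence intervals for each source mean, computed from that arm's samples. After $t$ pulls an interval has length $O(\sqrt{\log(n\log(et)/\delta)/t})$. On a *good event* of probability at least $1-\delta$, all intervals always contain their means.

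The bounds $\mathrm{LCB}(a)$ and $\mathrm{UCB}(a)$ are the minimum and maximum of $f_a$ over the product of these intervals. In each round, $B$ maximizes LCB, and $C\ne B$ maximizes UCB among the remaining targets. The algorithm returns $B$ if $\mathrm{LCB}(B)\ge\mathrm{UCB}(C)$. Otherwise, for each of $B$ and $C$, it pulls the source arm whose component has the largest oscillation over its interval.

## V. Results

Our first result shows that nonlinearity adds no unit-free problems, even locally.

**Theorem 1 (Linearization).** *Suppose a unit-free problem has an encoding $f$ on $I^n$, where $I$ is a nonempty open interval. Then it has an exact linear encoding. If the components of $f$ are continuous on $I$, then $F(t)-F(s)$ is an exact linear encoding for all $s<t$ in $I$.*

The linear algorithms of [7], [8] therefore apply to every such problem. Both invariances are needed. Comparing $e^{\mu_1}$ with $e^{\mu_2}+e^{\mu_3}$ is shift-invariant, and comparing $\mu_1^2$ with $\mu_2^2+\mu_3^2$ is scale-invariant, but neither problem is linear.

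For the ordinal case, let $r:2^{[n]}\to\mathbb R$ be submodular with $r(\emptyset)=0$. The *greedy vector* of a ranking has $i$th entry $r(U_i\cup\{i\})-r(U_i)$, where $U_i$ is the set of arms ranked above $i$. An ordinal problem is a *polymatroid problem* if, for some such $r$, two rankings have the same answer exactly when they have the same greedy vector. TopK corresponds to $r(S)=\min(|S|,K)$.

**Theorem 2 (Exact encodings).** *An ordinal problem has an exact encoding if and only if it is a polymatroid problem. A continuous real-valued additive $f$ is an exact encoding if and only if $f_a(\mathbf 0)$ is independent of $a$ and $F(t)-F(s)$ is an exact linear encoding for all $s<t$.*

Convexity of the regions is not sufficient, since some convex ordinal problems are not polymatroid problems [10].

A margin enlarges the class. The next theorem describes it, and also determines how many target arms a reduction needs as the margin shrinks.

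**Theorem 3 (Reductions with a margin).** *For an ordinal problem and an integer $m$, the following are equivalent.*

1. *For every $\eta>0$, there is a reduction with margin $\eta$ and at most $m$ target arms.*
2. *A sweep rule with at most $m$ targets computes the problem.*

The case $m=M$ characterizes the problems that have an encoding at every margin.

### A. Instantiations

**Game Trees.** Consider a tree with a maximizing root, alternating maximizing and minimizing levels, and at least two children at each internal node. Each leaf is a separate source arm. The answer is the best move at the root.

**Corollary 1.**

1. *The game has an exact encoding if and only if its depth is one.*
2. *It has an encoding at every margin if and only if its depth is at most two.*
3. *There is a game of depth three, with $k+1$ moves and $2k^2+1$ leaves, for which every reduction with sufficiently small margin has $2^{\Omega(k)}$ target arms.*

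**Set-Valued Answers.** For Pareto set identification, each pair of an arm and an objective is a source arm.

**Corollary 2.** *With at least three arms, there is no exact encoding for the Pareto set under two or more objectives, or for the set of arms within $\gamma>0$ of the best. Nor is there a continuous exact reduction whose optimal target is unique at every point of every region.*

Continuity and uniqueness are the conditions under which [1] analyzes T-LUCB with $\epsilon=0$.

**TopK.** Write $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ for the ordered means, and set
$$\Delta=\mu_{(K)}-\mu_{(K+1)},\qquad \Delta_i=\Big|\mu_i-\frac{\mu_{(K)}+\mu_{(K+1)}}2\Big|,\qquad H=\sum_i\Delta_i^{-2}.$$

**Theorem 4 (The effect of the encoding on T-LUCB).** *Let $\delta\le1/32$.*

*(a) Encode TopK by $f_S(\mu)=-\sum_{i\in S}e^{-\lambda\mu_i}$ for $|S|=K$. If $\lambda\Delta\ge4\log(4K)$, then with probability at least $1-\delta$, T-LUCB returns the top set after*
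$$O\Big(n+\sum_i\Delta_i^{-2}\log\frac{n\log(e+1/\Delta_i)}{\delta}\Big)$$
*pulls.*

*(b) Let $k=\min(K,n-K)\ge2$. For every continuous exact encoding of TopK, there is an instance with unit-variance Gaussian arms on which T-LUCB makes at least $ck^3H$ pulls with probability at least $1/3$. Here $c>0$ is universal.*

Part (a) is the rate of the specialized LUCB algorithm [9], with no factor of $K$. The bound does not involve $\lambda$, so an arbitrarily crude lower bound on the gap suffices.

Part (b) shows that some restriction on the instances is necessary. It concerns T-LUCB only; the algorithms of [6], [9] avoid the loss. For the linear encoding, our hard instance has $\Delta=1/(16n)$. Hence the factor $K^2$ displayed for TopK in [1] understates the worst-case loss when $n=2K$.

## VI. Conclusion

For unit-free problems, exact additive transfer has the same scope as linear transfer. Nonlinear encodings become useful once a margin is fixed, both for expressing new problems and for saving samples.

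Two questions remain. Theorem 3 is limited to ordinal problems, and we do not know its analogue for all unit-free problems. Its proof also uses Ramsey's theorem, so it gives no practical estimate of the margin at which reductions cease to exist.

## References

[1] O. Neopane, A. Ramdas, A. Singh. Best arm identification under additive transfer bandits. arXiv:2112.04083, 2021.

[2] R. Huang, M. Ajallooeian, C. Szepesvári, M. Müller. Structured best arm identification with fixed confidence. ALT, 2017.

[3] A. Garivier, E. Kaufmann, W. Koolen. Maximin action identification: a new bandit framework for games. COLT, 2016.

[4] P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. AISTATS, 2016.

[5] B. Mason, L. Jain, A. Tripathy, R. Nowak. Finding all ε-good arms in stochastic bandits. NeurIPS, 2020.

[6] W. Huang, J. Ok, L. Li, W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. IJCAI, 2018.

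[7] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[8] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.

[9] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[10] J. Morton, L. Pachter, A. Shiu, B. Sturmfels, O. Wienand. Convex rank tests and semigraphoids. SIAM J. Discrete Math., 2009.

[11] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[12] E. Maskin. A theorem on utilitarianism. Review of Economic Studies, 1978.

[13] R. Deschamps, L. Gevers. Leximin and utilitarian rules: a joint characterization. J. Economic Theory, 1978.

[14] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

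[15] S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. J. ACM, 1985.

[16] B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. Duke Math. J., 2014.

[17] J. Håstad, S. Jukna, P. Pudlák. Top-down lower bounds for depth-three circuits. Computational Complexity, 1995.

[18] Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with bottleneck reward function. NeurIPS, 2021.

## Appendix A. Comparison with the Game Trees of [2]

Here we derive Corollary 1 from Theorems 1 and 3. Fixing some source means preserves additivity. By fixing leaves at 0 or 1, we can make any subtree take the value of a single free leaf in $(0,1)$, or make it irrelevant to its parent.

**Part 1.** Depth one is best arm identification. A deeper game restricts on $(0,1)^3$ to the two-answer problem
$$\text{is } x_1>\min(x_2,x_3)\,? \tag{1}$$
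The answer is yes at $(1,0,4)$ and $(1,4,0)$, but no at their midpoint. So (1) has no linear encoding. By Theorem 1, it has no encoding on any cube $I^3$.

**Part 2.** At depth at most two, use one ascending sweep in which each leaf scores its own move 0 and every other move 1. Moves are eliminated in increasing order of value, and the best survives.

A deeper game restricts to comparing $x_1$ with $\min(x_2,\max(x_3,x_4))$. Keep these four leaves in $[1/4,3/4]$, so that small perturbations of the fixed leaves do not matter, and rescale. Encodings at every margin would then give a two-target sweep rule for this comparison.

The first sweep whose two rows differ decides such a rule. Let $S$ be the set of columns where they differ. The answer is determined by which arm of $S$ is highest if the sweep descends, or lowest if it ascends. Each of the four arms can affect the answer, so $S$ contains all four. But both answers occur with $x_2$ highest, and both occur with $x_3$ lowest. This is a contradiction.

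**Part 3.** We use the following result of [17]. Every unbounded fan-in AND–OR–AND circuit, with literals as inputs, that computes
$$\bigvee_{a=1}^k\bigwedge_{j=1}^k(b_{aj}\vee b'_{aj}) \tag{2}$$
has size $2^{\Omega(k)}$.

Let move 0 be a single leaf, and let move $a\in[k]$ have value $\min_{j\le k}\max(x_{aj},x'_{aj})$. Number the leaves of these $k$ moves $1,\dots,N$, where $N=2k^2$. Give leaf $\ell$ mean $\ell$ if its bit is 1 and $-\ell$ otherwise, and give move 0 mean zero. Then move 0 loses exactly when (2) holds.

Suppose a sweep rule with $m$ targets computes the game. Which of two targets it prefers is decided at the first visited arm where their scores differ. As a function of the bits, this is a decision list with at most $2N$ literals, hence a CNF with at most $2N+1$ clauses.

A target survives exactly when it is preferred to all others. So "move 0 wins" is an OR of at most $m$ CNFs, each with at most $m(2N+1)$ clauses. Negating gives an AND–OR–AND circuit of size $O(m^2N)$ for (2). Thus $m\ge2^{\Omega(k)}$, and Theorem 3 completes the proof. ∎

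## Appendix B. Proofs of Results

For a function $g$ and an interval $J=[s,t]$ with $s<t$, write $|g|_J=|g(t)-g(s)|$.

### A. Miscellaneous Results

Let $\mathcal C$ be the closed convex cone of matrices $A$ such that $A_ax\ge A_bx$ for all $a,b$ and all $x\in X_a$. Adding a common vector to all rows preserves $\mathcal C$.

**Lemma 1.** *A matrix $A\in\mathcal C$ with distinct rows is an exact linear encoding. For any exact linear encoding $A$,*
$$\overline{X_a}=\{x:A_ax\ge A_bx\text{ for all }b\}.$$

*Proof.* A nonzero linear form that is nonnegative on an open set is positive there. This gives the first claim.

For the second, consider the open cone on which row $a$ is strictly largest. It contains $X_a$ and meets no other region. The union of the regions is dense, so $X_a$ is dense in this cone. Now take closures. ∎

### B. Results for Exact Encodings

**Proof of Theorem 1.**

*Step 1: local boundedness.* Given $a$, $i$ and $t\in I$, shrinking and shifting a point of $X_a$ produces $x\in X_a\cap I^n$ with $x_i=t$. Target $a$ is uniquely optimal there, so $f_{a,i}(t)$ is finite.

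Fix $a\ne b$ and put $g_i=f_{a,i}-f_{b,i}$. Varying only $x_i$ near this point shows that $g_i$ is bounded below near $t$. Using $X_b$ shows that it is bounded above near $t$.

Hence the lower and upper semicontinuous envelopes $g_i^-\le g_i\le g_i^+$ are locally bounded Borel functions. The regions are open and the coordinates vary independently, so
$$\sum_i g_i^-(x_i)\ge0\ \text{ on }X_a\cap I^n,\qquad \sum_i g_i^+(x_i)\le0\ \text{ on }X_b\cap I^n.$$

*Step 2: averaging along the diagonal.* Let $w\ge0$ be smooth with compact support in $I$, and let $x\in X_a$. For small $s>0$, the point $t\mathbf 1+sx$ lies in $X_a\cap I^n$ for every $t$ in the support of $w$. Integrating, and changing variables separately in each summand, gives
$$\sum_i\int g_i^-(t)\,w(t-sx_i)\,dt\ge0. \tag{3}$$
The left side is a smooth function of $s$. This is where additivity matters: a single average smooths all $n$ coordinates.

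Letting $s\to0$ gives $\int w\sum_i g_i^-\ge0$. The same argument on $X_b$ gives $\int w\sum_i g_i^+\le0$. Since $w$ is arbitrary, almost everywhere we have $g_i^-=g_i=g_i^+$ and $\sum_i g_i=0$.

Thus the left side of (3) vanishes at $s=0$, and its derivative there is nonnegative:
$$-\sum_i x_i\int g_iw'\ge0\qquad\text{for all }x\in X_a.$$
This holds for every pair $a,b$. Therefore the matrix with entries
$$A^w_{a,i}=-\int(f_{a,i}-f_{1,i})\,w'$$
belongs to $\mathcal C$.

*Step 3: distinct rows.* Suppose rows $a$ and $b$ of $A^w$ agree for every $w$. Every test function is a difference of nonnegative ones, so each $g_i$ has zero distributional derivative and is constant almost everywhere. Then $f_a-f_b$ is constant almost everywhere on $I^n$. This is impossible, because it is positive on one nonempty open set and negative on another.

So for each pair we may choose a matrix in $\mathcal C$ that separates its two rows. A generic positive combination of these finitely many matrices has all rows distinct. By Lemma 1 it is an exact linear encoding.

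*Step 4: continuous components.* Let $w$ be a mollification of $\mathbf 1_{[s,t]}$ and pass to the limit. This gives $F(t)-F(s)\in\mathcal C$.

Suppose its rows $a$ and $b$ agree. For $s<u<t$, the corresponding row differences of $F(u)-F(s)$ and $F(t)-F(u)$ are nonnegative on $X_a$ and sum to zero. Both therefore vanish. So $f_a-f_b$ is constant on $(s,t)^n$, although this cube meets both $X_a$ and $X_b$. Hence the rows are distinct, and Lemma 1 applies. ∎

**Proof of Theorem 2.** If an exact encoding exists, Theorem 1 gives a linear one, $A$. The function $h(x)=\max_aA_ax$ is subadditive, and it is linear on each closed chamber. Put $r(S)=h(\mathbf 1_S)$. The vectors $\mathbf 1_{S\cup T}$ and $\mathbf 1_{S\cap T}$ lie in a common closed chamber, so
$$r(S\cup T)+r(S\cap T)=h(\mathbf 1_S+\mathbf 1_T)\le r(S)+r(T).$$
If a ranking has answer $a$, then $A_a\mathbf 1_S=r(S)$ for each of its initial segments $S$. Its greedy vector is therefore $A_a$. The rows are distinct, so this is a polymatroid problem.

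Conversely, by Edmonds' theorem [11], the greedy vector of the ranking of $x$ maximizes $v\cdot x$ among all greedy vectors $v$. Let $A_a$ be the greedy vector shared by the rankings with answer $a$. These chambers are dense in $X_a$, so $A\in\mathcal C$. Lemma 1 applies.

For the second assertion, necessity follows from Theorem 1 and the fact that $\mathbf 0$ lies in every $\overline{X_a}$.

For sufficiency, note that $\pm\mathbf 1$ lie in every $\overline{X_a}$. Linear encodings thus have equal row sums, and $f_a(t\mathbf 1)$ is independent of $a$. Let $x\in X_a$ take the distinct values $v_0<\dots<v_p$. Let $z_j$ be the indicator of $\{i:x_i\ge v_j\}$, and put $A^j=F(v_j)-F(v_{j-1})$. Then
$$f_a(x)-f_b(x)=\sum_{j=1}^p(A^j_a-A^j_b)z_j.$$
Ordinal invariance gives $z_j\in\overline{X_a}$, so every term is nonnegative. If all terms vanish, Lemma 1 places every $z_j$ in the convex cone $\overline{X_b}$. That cone then contains $x=v_0\mathbf 1+\sum_j(v_j-v_{j-1})z_j$, which is impossible for $b\ne a$. ∎

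### C. Results for Reductions with a Margin

**Proof of Theorem 3, (2) ⇒ (1).** Let the sweeps have matrices $W^1,W^2,\dots$. Replacing scores by ranks, we may take all entries in $[m]$.

Put $\ell_i(x)=n\lfloor x/\eta\rfloor+i$, and let $L$ bound these integers for $x\in[0,1]$. The rounded point $(\eta\ell_i(\mu_i)/n)_i$ has distinct coordinates and is within $\eta$ of $\mu$ in each coordinate. Define
$$f_{a,i}(x)=\sum_pW^p_{a,i}\,(m+1)^{\pm\ell_i(x)-3Lp},$$
using the plus sign for descending sweeps and the minus sign for ascending ones.

Run Algorithm 1 on the rounded point. The exponents are integers that strictly decrease along its visits, so the first differing score determines which of two targets has the larger mean. The unique optimal target is thus the survivor. It decodes correctly whenever $\mu+[-\eta,\eta]^n$ lies in one region.

**Proof of (1) ⇒ (2).**

*Step 1: making comparisons depend only on order.* For large $N$, take a reduction with margin $1/(3N)$. It is correct at all points with distinct coordinates in the grid $\{1/N,\dots,1\}$.

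The decoder is not constant, so the optimal mean is finite at these points. We may therefore replace $-\infty$ on the grid by a very negative number. By adding small constants to the targets, we may also make the optimum unique at these points.

Put $g_{abi}=f_{a,i}-f_{b,i}$ and $c_{ab}(u)=\sum_i g_{abi}(u)$. Consider the following finitely many statements, where $g,h$ range over the functions $g_{abi}$:

- $g(s)<g(t)$;
- $|h(v)-h(u)|\le|g(t)-g(s)|$;
- $|c_{ab}(u)|\le|g(t)-g(s)|$;
- target $a$ is optimal at $(x_1,\dots,x_n)$.

Colour each increasing tuple of $q=\max(n,4)$ grid points by the truth values of these statements, under all ways of drawing their arguments from the tuple. Ramsey's theorem gives monochromatic subsets whose size tends to infinity with $N$. Discard the top $q$ points of such a subset. On the rest, each truth value depends only on the order pattern of the arguments, including equalities.

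Pass to a subsequence on which the number of targets, the decoder and the truth values are fixed. Identify suitable subsets, in order, with finite sets increasing to $\mathbb Q$, and take an ultraproduct. This yields functions $f_{a,i}:\mathbb Q\to\mathbb K$ into an ordered field, for which the same statements depend only on order patterns.

Each ranking now has a unique winning target, which decodes correctly. Delete the targets that never win. For $y,z\ge0$ in $\mathbb K$, write $y\ll z$ if $ky<z$ for every positive integer $k$.

*Step 2: comparisons amplify.* Every $g_{abi}$ is constant or strictly monotone. For disjoint closed intervals $I,J$,
$$|h|_I\le|g|_J\ \text{ and }\ |g|_J>0\quad\Longrightarrow\quad|h|_I\ll|g|_J. \tag{4}$$
To see this, cut $J$ into $k+1$ pieces. Each piece has the same order relative to $I$, so the increment of $g$ on it is nonzero and at least $|h|_I$ in absolute value. These increments have the same sign, and they add up.

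*Step 3: a dominant direction.* Let $T$ be any set of at least two remaining targets, and let $\mathcal G=\{g_{abi}:a,b\in T,\ i\in[n]\}$. Some member of $\mathcal G$ is nonconstant, since each target in $T$ wins somewhere.

Write $I<J$ if $I$ lies strictly to the left of $J$. Fix such a pair, and consider the largest of the numbers $|g|_I$ and $|g|_J$ over $g\in\mathcal G$. Suppose it is $|g^*|_J$. In the other case we reverse the order of $\mathbb Q$, and the argument produces an ascending sweep instead of a descending one. By (4),
$$|h|_I\ll|g^*|_J\qquad\text{for all }h\in\mathcal G\text{ and all }I<J. \tag{5}$$

Call $g\in\mathcal G$ *major* if $|g|_J\ge|g^*|_I$ for $I<J$, and *minor* otherwise. By (4), the comparison amplifies in either case. The function $g^*$ is major. Every major $g$ satisfies:

- (i) $|h|_I\ll|g|_J$ for all $h\in\mathcal G$ and $I<J$;
- (ii) $|h|_I\ll|g|_J$ for all minor $h$ and all intervals $I,J$;
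- (iii) $|c_{ab}(0)|\ll|g|_J$ for all $a,b\in T$ and $J\subset(0,\infty)$.

For (i), choose $I<J'<J$. For (ii), choose $J'$ to the left of both $I$ and $J$. In both cases $|h|_I\ll|g^*|_{J'}\ll|g|_J$.

For (iii), we use the identity
$$f_a(x)-f_b(x)=c_{ab}(0)+\sum_i\big(g_{abi}(x_i)-g_{abi}(0)\big). \tag{6}$$
Suppose $|c_{ab}(0)|>|g^*|_{J'}$ for one, and hence every, $J'\subset(0,\infty)$. Given $x$ with positive coordinates, take $J'$ to their right. By (5), the constant term determines the sign of (6). Every ranking is realized by such an $x$, so one of $a,b$ never wins. This is a contradiction. Choosing $J'$ between $0$ and $J$ now gives $|c_{ab}(0)|\le|g^*|_{J'}\ll|g|_J$.

*Step 4: one sweep.* For $a,b\in T$, write $a\succ_i b$ if $g_{abi}$ is major and increasing. This relation is asymmetric.

Suppose $a\succ_i c$ and $b\in T$. Since $g_{aci}=g_{abi}+g_{bci}$, one summand increases over $J$ by at least half as much as $g_{aci}$. By (ii), that summand is major. Hence $a\succ_i b$ or $b\succ_i c$.

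So $\succ_i$ is a strict weak order, and it can be represented by real scores $W_{a,i}$. Two scores $W_{a,i}$ and $W_{b,i}$ are equal exactly when $g_{abi}$ is minor. Since $g^*$ is major, the rows of $W$ are not all equal.

Let $x$ have distinct positive coordinates, let rows $a$ and $b$ differ, and let $i$ be the highest arm at which they differ. Choose $J=[y,x_i]$ with $y$ above $0$ and above all lower coordinates. The $i$th term of (6) has absolute value at least $|g_{abi}|_J$. It dominates the terms of lower arms by (i), the terms of higher arms by (ii), and the constant by (iii).

Thus $f_a(x)>f_b(x)$ exactly when $W_{a,i}>W_{b,i}$. If the winner of a ranking lies in $T$, it therefore survives the descending sweep $W$ started from $T$.

*Step 5: recursion.* The survivors of this sweep form one class of equal rows of $W$. These classes partition $T$ into proper subsets, and the partition does not depend on the ranking.

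Start with all remaining targets, and apply the construction recursively to each class $T'$ of size at least two. Append its sweeps to the list, giving score 0 to targets outside $T'$. They have no effect when the living targets lie in another class. The resulting sweep rule leaves exactly the winner alive. ∎

### D. Results for Instantiations

**Proof of Corollary 2.** For the Pareto set, take the mean vectors $(2,x_1)$, $(x_1,2)$ and $(x_2,x_3)$, with $x\in(0,1)^3$. Away from ties, the third arm is dominated exactly when $x_1>\min(x_2,x_3)$.

For the second problem, take the means $-x_1-\gamma$, $-x_2$ and $-x_3$, with $x\in(0,\gamma)^3$. Away from ties, the first arm is excluded exactly when $x_1>\min(x_2,x_3)$.

Further arms are held at low constants, and further objectives at $(2,2,0)$ for the three arms. The substitutions preserve additivity, so an encoding of either problem would encode (1) on a cube. Appendix A rules this out.

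Finally, both regions of (1) in the cube are connected. A continuous reduction with a unique optimum has a constant optimal target on each of them. Keeping those two targets again gives an encoding of (1). ∎

**Proof of Theorem 4(a).** Work on the good event, on which any returned target is optimal. A common shift of the means multiplies all target means by a positive constant, so assume $\mu_{(K)}+\mu_{(K+1)}=0$. Let $S^*$ be the top set. Write $[l_i,u_i]$ for the current intervals, and $L_i=e^{-\lambda l_i}-e^{-\lambda u_i}$ for the oscillations.

Call arm $i$ *narrow* if $u_i-l_i\le\Delta_i/2$. A narrow arm in $S^*$ has $l_i\ge\Delta/4$, and hence $L_i\le1/(4K)$. A narrow arm outside $S^*$ has $u_i<0$. Also $f_{S^*}(\mu)\ge-1/4$.

Suppose the algorithm does not stop and pulls two narrow arms. We claim that $\mathrm{UCB}(C)\ge-1/2$. If $B\ne S^*$, then $\mathrm{UCB}(C)\ge f_{S^*}(\mu)$. If $B=S^*$, the sampling rule gives $L_i\le1/(4K)$ throughout $B$, so
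$$\mathrm{UCB}(C)>\mathrm{LCB}(B)\ge f_{S^*}(\mu)-\sum_{i\in B}L_i\ge-\tfrac12.$$

Consequently every $j\in C$ has $e^{-\lambda u_j}\le1/2$, and so $u_j>0$. The narrow arm pulled for $C$ therefore lies in $S^*$, which gives $L_j\le1/(4K)$ throughout $C$. Then $e^{-\lambda l_j}\le3/4$, so $l_j>0$ for all $j\in C$.

This forces $C=S^*$. All other arms have negative lower bounds, so $S^*$ also uniquely maximizes LCB. Hence $B=C$, a contradiction.

Every sampling round thus pulls an arm that is not narrow. Arm $i$ is narrow after $O\big(1+\Delta_i^{-2}\log(n\log(e+1/\Delta_i)/\delta)\big)$ pulls. Summing over the arms proves the bound. ∎

**Proof of Theorem 4(b).**

*Step 1: all continuous encodings of TopK.* Let $A$ be a linear encoding, and let $S'=S-p+q$ be obtained from $S$ by one exchange. The closures of their regions share a relatively open part of the hyperplane $x_p=x_q$. Hence $A_S-A_{S'}=\alpha(e_p-e_q)$ for some $\alpha>0$.

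Row differences sum to zero around the triangles $(S,\,S-p+q,\,S-p+q')$ and $(S,\,S-p+q,\,S-p'+q)$. So $\alpha$ is the same for all exchanges at $S$, and by connectivity for all exchanges. Thus $A_S-\alpha\mathbf 1_S$ is independent of $S$.

Applying this to the increments in Theorem 1 gives
$$f_{S,i}(t)=f_{S,i}(0)+\phi(t)\mathbf 1\{i\in S\}+h_i(t),$$
where $\phi$ and the $h_i$ are continuous and $\phi$ is strictly increasing. By Theorem 2, $f_S(\mathbf 0)$ is independent of $S$. Therefore $f_S(\mu)-f_{S'}(\mu)=\phi(\mu_p)-\phi(\mu_q)$.

*Step 2: the instance.* Put $J_j=[j/N,(j+1)/N]$ and $D_j=|\phi|_{J_j}$. For large $N$, some $j$ satisfies $D_{j-2},D_{j+2}\le2D_j$.

Indeed, suppose not. Start from an interval in $[0,1]$ with $D_j\ge|\phi|_{[0,1]}/N$, and move $N$ times by two places, doubling $D_j$ each time. This gives $2^N|\phi|_{[0,1]}/N\le|\phi|_{[-2,3]}$, which fails for large $N$. Fix such $N$ and $j$, and put $\sigma=ND_j$.

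Each arm satisfies $|\phi+h_i|_{J_j}\ge D_j/2$ or $|h_i|_{J_j}\ge D_j/2$. Choose $k-1$ arms that satisfy the same alternative, and call them *marked*. Let $J'=J_{j-2}$ under the first alternative and $J'=J_{j+2}$ under the second. Set
$$\Delta=\frac1{16nN},\qquad \rho=\frac{16\Delta}{k-1}.$$
Both lengths divide $1/N$, so the pigeonhole principle allows the following choices.

- Place two unmarked arms at the ends of an interval $[\mu_q,\mu_p]\subset J'$ of length $\Delta$ on which $\phi$ increases by at most $2\sigma\Delta$.
- Place each marked arm $i$ at the centre of an interval $R_i\subset J_j$ of length $\rho$ on which its function, $\phi+h_i$ or $h_i$, changes by at least $\sigma\rho/2$.
- Place the other arms at distance at least $1/N$ from $J'$, so that $p$ has rank $K$.

The last choice is possible because $k-1\le\min(K-1,n-K-1)$. Marked arms lie in the top set $S^*$ under the first alternative and outside it under the second. In both cases $|f_{S^*,i}|_{R_i}\ge\sigma\rho/2$. Moreover $H\le8/\Delta^2+nN^2\le9/\Delta^2$.

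*Step 3: the cost of stopping.* On the good event, stopping requires $\mathrm{LCB}(S^*)\ge\mathrm{UCB}(S^*-p+q)$. For $i\ne p,q$, the components of these two targets differ by constants. Their oscillations over the confidence intervals must therefore sum to at most
$$\phi(\mu_p)-\phi(\mu_q)\le2\sigma\Delta.$$
If at least half of the marked arms had intervals containing $R_i$, the sum would be at least $(k-1)\sigma\rho/4=4\sigma\Delta$. So at stopping, more than half do not.

Let $t_0=\lfloor1/(64\rho^2)\rfloor$. If arm $i$ had its mean at an endpoint of $R_i$, its interval after $t_0$ samples would miss that endpoint with probability at most $\delta$. By Pinsker's inequality, returning the mean to $\mu_i$ changes this probability by at most $\rho\sqrt{t_0}/4\le1/32$. Hence that interval fails to contain $R_i$ with probability at most $1/8$.

By Markov's inequality, with probability at least $1/2$ this happens for at most a quarter of the marked arms. The intervals are nested. So with probability at least $1/2-\delta>1/3$, stopping requires more than $t_0$ pulls of more than $(k-1)/4$ arms. The total is at least
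$$\frac{k-1}{256\rho^2}=\frac{(k-1)^3}{2^{16}\Delta^2}\ge\frac{(k-1)^3}{9\cdot2^{16}}\,H.\qquad∎$$
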